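\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\het}{\mathrm{het}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Optimal Error Floors in Byzantine-robust Federated Learning through Tilted Sign Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
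\maketitle

\begin{abstract}
We study federated learning in which $n$ clients send anonymous stochastic gradients and $m=\beta n$ of the clients are Byzantine. Xu, Huang, Song and Lan bounded the residual squared gradient norm in this protocol under an assumption on their filter. The best general bound known without that assumption is $O(\beta(\sigma^2+\kappa^2))$, where $\sigma^2$ bounds the gradient variance and $\kappa$ the data heterogeneity. Its noise term matches a known lower bound, but that lower bound holds only for a limited number $T$ of rounds. We show that the floor can be lowered without changing the clients, and we determine how it depends on $T$. For IID data and $\beta\le1/4$, the optimal floor is $\Theta(\beta^2\sigma^2(1+n/(m+\log T)))$, which decreases from $\beta\sigma^2$ to $\beta^2\sigma^2$. For non-IID data with $m\ge2$ and $\kappa\ge\sigma/10$, we also determine the whole curve. It ends at $\Theta(\beta^2\kappa^2+\beta^2\sigma^2\log^2(1/\beta))$, so the logarithmic factor is necessary. The results extend to every $\beta<1/2$ and do not depend on the model dimension. They are attained by a polynomial-time server rule, \textit{SignTilt}, which recovers the tails of the gradient distribution from the generating function of sign statistics.
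\end{abstract}

\section{Introduction}

In federated learning (FL), a parameter server trains a model from gradients computed by $n$ clients, and $m=\beta n$ of these clients may send arbitrary vectors. Xu, Huang, Song and Lan \cite{xu} consider a demanding form of this problem. Benign clients send plain stochastic gradients, the messages are anonymous, and the server has no data of its own. Their main theorem states that training with their filter, SignGuard, at a small learning rate $\eta$ gives
\begin{multline}\label{eq:old}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\x_t)\|^2\le\frac{2(F(\x_0)-F^*)}{\eta T}+O(\eta)\\
+4c\sqrt\delta(\sigma^2+\kappa^2)+\frac{\beta\kappa^2}{(1-\beta)^2}.
\end{multline}
The second line is the \emph{error floor}. The numbers $c$ and $\delta$ come from an assumption that at most $\delta n$ attackers pass the filter and that their effect is bounded.

Provably robust aggregation rules give the floor $O(\beta(\sigma^2+\kappa^2))$ when $\beta$ is bounded away from $1/2$ \cite{allouah,ruan}. The term $\beta\sigma^2$ is commonly regarded as unavoidable here, because Karimireddy, He and Jaggi \cite{history} proved a lower bound of this order for all permutation-invariant algorithms. Their theorem, however, requires $m\ge4(1+\log T)$. It leaves open what a fixed system can achieve as training continues.

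In this paper we answer that question. The attacker adds only $m$ messages in \emph{every} round, including the rare rounds in which many benign clients report large gradients together. Such rounds cannot be forged, and they reveal the tails that robust aggregation normally discards. Our contributions, summarized in Table~\ref{tab}, are as follows.
\begin{itemize}
\item We give a server rule that lowers the floor from linear to quadratic in $\beta$, up to a factor $\log^2(1/\beta)$ for non-IID data. The protocol and the conditions on the data are those of \cite{xu}, and no assumption on the filter is needed.
\item We prove matching lower bounds for all server algorithms and every horizon. In particular, passing below the order $\beta\sigma^2$ requires a number of rounds exponential in $m$.
\item We show that non-IID data increase the optimal \emph{noise} term. The increase tends to a factor $\Theta(\log^2(1/\beta))$.
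\item We show that the server need not know $m$.
\end{itemize}

\begin{table}[t]
\centering\footnotesize
\caption{Error floors with anonymous stochastic gradients, $\beta\le1/4$}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Result & Order of the floor\\\hline
SignGuard \cite{xu}, conditional & $c\sqrt\delta(\sigma^2+\kappa^2)+\beta\kappa^2$\\
Robust SGD \cite{allouah,ruan} & $\beta\kappa^2+\beta\sigma^2$\\\hline
Ours, $\log T\le m$ & $\beta^2\kappa^2+\beta\sigma^2$\\
Ours, IID, $m\le\log T\le n$ & $\beta\sigma^2m/\log T$\\
Ours, IID, $\log T\ge n$ & $\beta^2\sigma^2$\\
Ours, non-IID, $T\to\infty$ & $\beta^2\kappa^2+\beta^2\sigma^2\log^2(1/\beta)$\\\hline
\end{tabular}
\end{table}

\section{Background and Related Work}

\subsection{Existing Convergence Guarantees}

The closest results are \cite{history} and \cite{ruan}. Ruan, Wang and Liu \cite{ruan} prove a floor $O(\rho(\sigma^2+\kappa^2))$ for SGD with an aggregator whose robustness coefficient is $\rho$, where necessarily $\rho\ge m/(n-2m)$. They show that this is tight for the worst aggregator with that coefficient. Their heterogeneity condition is an average over clients, under which $\beta\kappa^2$ is necessary \cite{bucketing}. We use the per-client condition of \cite{xu}. The two conditions coincide for IID data, where we already gain a factor $\beta$.

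Other methods change the protocol. Client momentum removes the noise floor \cite{history,bucketing,allouah}, and Shi et al.\ \cite{shi} study the optimal complexity of methods with client-side variance reduction. Peng et al.\ \cite{peng} analyze momentum under per-client heterogeneity and obtain floors quadratic in a contraction constant of the aggregator. Filters that follow each client over time require identities \cite{safeguard,online}. Our results concern what the server can do alone, and our lower bounds do not apply to those protocols. Anonymity has also been studied in distributed detection \cite{chenwang}. In learning from untrusted batches \cite{qiao}, some batches are wholly corrupted, whereas here every round is partly corrupted.

\subsection{Techniques from Earlier Work}

We use centered clipping \cite{history}, the majority center of Nemirovski and Yudin (see \cite{hsu}), and median-of-means amplification. Sign statistics were proposed as a defense in \cite{xu}. Recovering a direction from signs of Gaussian projections is standard in one-bit sensing \cite{plan}, and Gaussian averaging is used for dimension-free mean estimation in \cite{catoni}. Our product statistic has the form of a betting martingale \cite{betting}, and we bound its sample size by the truncation argument of \cite{chatterjee}. Chebyshev polynomials are a familiar tool for both upper and lower bounds in estimation \cite{wuyang}. The link between coefficient ratios and tilted means comes from \cite{darroch,pitman}. Adaptation to $m$ follows Lepski's method, as in \cite{jain}.

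\section{Rethinking Attacks That Hide in the Noise}\label{sec:attack}

Attacks such as \emph{A Little Is Enough} \cite{baruch} conceal a bias inside the sampling noise. We examine how long this can remain undetected. Let $N=n-m$, and suppose that each benign message takes one of two values, labeled $0$ and $1$. An anonymous round then reveals only the number of ones. Let $X$ and $Y$ be the benign counts in two different learning problems.

\vspace{1ex}
\noindent\textbf{Padding Attack.} Fix a coupling of $X$ and $Y$. The attacker observes the count of the true problem and samples the other count from its conditional law. If $|X-Y|\le m$, it sends enough ones to bring the total to $\max\{X,Y\}$. All its other messages are zeros. If
\begin{equation}\label{eq:hide}
\PP(|X-Y|>m)\le\frac1{2T},
\end{equation}
then the two problems can be coupled to give the same $T$ totals with probability at least $1/2$.

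The choice $X=0$ and $Y\sim\mathrm{Bin}(N,\beta/2)$ works for $e^{\Theta(m)}$ rounds. For longer horizons, the large deviations of the two counts must also be aligned. The next proposition gives two sufficient conditions. Write
\[
r_i^X=\frac{\PP(X=i-1)}{\PP(X=i)},\qquad \nu_X(z)=\frac{\E[Xz^X]}{\E[z^X]}\quad(z>0).
\]

\begin{proposition}\label{prop}
Let $X$ and $Y$ each be a sum of $N$ independent Bernoulli variables with parameters in $(0,1)$, and let $h\in\{0,\dots,N\}$.

(a) If $r_i^X\le r_{i+m}^Y$ and $r_i^Y\le r_{i+m}^X$ for $1\le i\le h-m$, then there is a coupling with
\[
\PP(|X-Y|>m)\le\PP(X>h)+\PP(Y>h).
\]

(b) The hypothesis of (a) holds if $|\nu_X(z)-\nu_Y(z)|\le m-1$ whenever $\min\{\nu_X(z),\nu_Y(z)\}\le h$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

Tilting also suggests a defense. For rare events, $\log\E(1+w)^X$ is close to $w\E X$. Adding $m$ messages changes this quantity by at most $m\log(1+w)$. Thus the benign signal grows linearly in $w$, while the effect of the attacker grows only logarithmically. The price of a large $w$ is the number of rounds needed to estimate the expectation.

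\section{Our SignTilt Framework}

\subsection{System Model and Problem Setup}

Let $1\le m<n/2$ and $\beta=m/n$. The goal is to minimize
\[
F(\x)=\frac1n\sum_{i=1}^nF_i(\x),\qquad F_i(\x)=\E_{\xi\sim\mathcal D_i}F(\x;\xi),
\]
over $\x\in\mathbb R^d$. The data are \emph{IID} if all $\mathcal D_i$ are equal. Logarithms are natural. The constants $C,c_0>0$, and those hidden in asymptotic notation, are absolute.

\begin{definition}
\textbf{(Anonymous Round)} The server broadcasts $\x_t$. Each client $i$ in the benign set $\G$, where $|\G|=N$, sends $g_t^{(i)}=\nabla F(\x_t;\xi)$ for a fresh independent $\xi\sim\mathcal D_i$. The attacker adds $m$ vectors, and the server receives the multiset $S_t$ of all $n$ vectors.
\end{definition}

\noindent\textbf{Threat Model.} The attacker knows the problem, the algorithm, the whole past, and the benign messages of the current round.

\vspace{1ex}
\noindent\textbf{Defender's Capability.} The server may use memory and randomness. It knows $n$ and the bounds $L,\sigma,\kappa$ in Assumption~\ref{as} below. It uses the non-IID version of our rule unless the data are known to be IID. We first let it know $m$, and remove this requirement in Corollary~\ref{cor}.

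\vspace{1ex}
\noindent\textbf{Target Error.} For $B\ge1$ define
\begin{align}
\Gamma_B^{\iid}&=1+\frac n{m+\log B},\notag\\
\Gamma_B^{\het}&=\min_{D\in\{1,2,\dots\}}D^2\Big(\beta^{-1/D}+\frac{n\log(eD)}{m+\log B}\Big),\label{eq:gamma}\\
\Err_B&=\beta^2\kappa^2+\frac{\beta^2\sigma^2}{1-2\beta}\,\Gamma_B.\notag
\end{align}
For IID data we take $\kappa=0$ and $\Gamma_B=\Gamma_B^{\iid}$. Otherwise $\Gamma_B=\Gamma_B^{\het}$. Note that $1\le\Gamma_B^{\iid}\le\Gamma_B^{\het}\le2/\beta$.

\subsection{The Proposed Rule}

The server keeps the model fixed for a block of $B$ rounds and then takes one step (Algorithm~\ref{alg1}). Within a block it finds a rough center, averages the messages clipped around that center, and estimates the part removed by clipping (Algorithm~\ref{alg2}).

Let $\clip_R$ denote projection onto the ball of radius $R$ about the origin. The \emph{majority center} of a multiset is an element that minimizes the radius of the smallest closed ball about it containing more than half of the multiset.

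\vspace{1ex}
\noindent\textbf{Parameters.} For IID data let $D=1$ and $\theta_0=1$. Otherwise let $D$ attain the minimum in \eqref{eq:gamma}, and let $\theta_0=\beta^{1/D}$. Put
\[
\theta=\min\Big\{\theta_0,\ \frac{\log B}{600\,n\log(eD)}\Big\}.
\]
If $\theta\ge\beta$, the block is \emph{long}, and we set $k=\lceil n\theta\rceil$ and $q=\theta/D^2$. Otherwise it is \emph{short}, and we set $k=1$ and $q=\beta$. Let
\[
s=\sigma+\kappa,\quad R=50s+2\sigma/\sqrt q,\quad M=\lceil(eD)^{256k}\rceil,
\]
and let $J$ be the least odd integer that is at least $8\log(3Dk^2)$.

\vspace{1ex}
\noindent\textbf{Tilted sign statistics.} Given a center $\cc$, a scale $j\ge0$ and a direction $\uu$, define the weighted sign
\[
\phi_{j,\uu}(g)=\mathbf 1\{\langle\uu,g-\cc\rangle>0\}\min\Big\{1,\Big(\frac{\|g-\cc\|}{2^jR}-1\Big)_+\Big\}.
\]
From $J$ disjoint groups $I_1,\dots,I_J$ of $M$ rounds each, compute
\[
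\hat f(w)=\operatorname*{median}_{1\le a\le J}\ \log\Big(\frac1M\sum_{t\in I_a}\prod_{g\in S_t}\big(1+w\phi_{j,\uu}(g)\big)\Big).
\]
We use $\hat f$ to estimate $\lambda_j(\uu)=\sum_{i\in\G}\E\phi_{j,\uu}(g^{(i)})$. Let $W=3^jD^2$. For IID data the estimate is
\begin{equation}\label{eq:iid}
N\big(e^{\hat f(W)/N}-1\big)/W.
\end{equation}

For non-IID data we differentiate $\hat f$ numerically at zero. Let $\Ch_D$ be the Chebyshev polynomial with $\Ch_D(\cos\varphi)=\cos D\varphi$, and let $\Phi$ be the Fej\'er polynomial
\begin{equation}\label{eq:fejer}
\Phi(y)=\frac{1-\Ch_D(1-2y)}{2D^2y},\quad \Phi(\sin^2\varphi)=\frac{\sin^2D\varphi}{D^2\sin^2\varphi}.
\end{equation}
It has degree $D-1$, with $\Phi(0)=1$ and $0\le\Phi(y)\le\min\{1,1/(D^2y)\}$ on $[0,1]$. Take the nodes $y_l=\sin^2(l\pi/(4D))$ for $0\le l\le2D$, and let $a_l$ be the derivative at zero of the Lagrange basis polynomial of $y_l$. The estimate is
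\begin{equation}\label{eq:het}
\frac1W\sum_{l=0}^{2D}a_l\,\Phi(y_l)\,\hat f(Wy_l).
\end{equation}
In both cases, $\hat\lambda_j(\uu)$ denotes the estimate truncated to $[0,Nq4^{-j}]$. A block takes a number of arithmetic operations polynomial in $n$, $d$ and $B$.

\begin{algorithm}[t]
\caption{Federated Learning with SignTilt}\label{alg1}
\begin{algorithmic}[1]
\State \textbf{Input:} model $\x=\x_0$, learning rate $\eta$, block length $B$
\For{each block}
\State Run $B$ anonymous rounds with $\x_t=\x$
\State Compute $\hat g$ from these rounds by Algorithm~\ref{alg2}
\State $\x\gets\x-\eta\hat g$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{SignTilt Function}\label{alg2}
\begin{algorithmic}[1]
\State If $\beta>1/4$, return the majority center of the first round
\State \textbf{Step 1:} Centering
\State \quad Let $\cc$ be the majority center of the first $k$ rounds, pooled
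\State \textbf{Step 2:} Clipping
\State \quad Over the next $k$ rounds, $b\gets\frac1{kN}\sum_t\sum_{g\in S_t}\clip_R(g-\cc)$
\State \textbf{Step 3:} Tail recovery (in a short block, set $\hat\tau=0$ instead)
\State \quad Collect the next $JM$ rounds
\State \quad Draw $P=dk^2$ independent vectors $\uu_p\sim\mathcal N(0,I_d)$
\State \quad $\hat\tau\gets\frac{\sqrt{2\pi}R}{NP}\sum_{p=1}^P\uu_p\sum_{j=0}^{k-1}2^j\hat\lambda_j(\uu_p)$
\State \textbf{Output:} $\hat g=\cc+\clip_{24s}(b+\hat\tau)$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

We use only the conditions that \cite{xu} places on the learning problem.

\begin{assumption}\label{as}
There are $L,\Delta,\sigma>0$ and $\kappa\ge0$ such that:

\textbf{1. Smoothness:} $\nabla F$ is $L$-Lipschitz, and $F(\x_0)-\inf F\le\Delta$.

\textbf{2. Unbiasedness:} $\E_{\xi\sim\mathcal D_i}\nabla F(\x;\xi)=\nabla F_i(\x)$ for all $i,\x$.

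\textbf{3. Bounded deviations:} for all $i,\x$,
\begin{gather*}
\E_{\xi\sim\mathcal D_i}\|\nabla F(\x;\xi)-\nabla F_i(\x)\|^2\le\sigma^2,\\
\|\nabla F_i(\x)-\nabla F(\x)\|\le\kappa.
\end{gather*}
\end{assumption}

The attacker can shift a plain count by $m$ at every scale. The first lemma shows that tilting makes this error decay faster than the scale $2^j$ grows. Write $\|V\|_{L^2}=(\E\|V\|^2)^{1/2}$.

\begin{lemma}\label{lem:count}
In a long block, fix $\cc,j,\uu$, and suppose that $\E\phi_{j,\uu}(g^{(i)})\le q4^{-j}$ for every $i\in\G$. Then under every attack
\[
\|\hat\lambda_j(\uu)-\lambda_j(\uu)\|_{L^2}\le25\,m\,(j+1)\,3^{-j}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

\begin{lemma}\label{lem:grad}
Under Assumption~\ref{as}, for every $B\ge2$, Algorithm~\ref{alg2} uses at most $B$ rounds. Under every attack, and conditionally on earlier blocks,
\[
\E\|\hat g-\nabla F(\x)\|^2\le C\Err_B.
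\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:grad}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as} hold, $0<\eta\le1/L$, and $2\le B\le T$. Under every attack, Algorithm~\ref{alg1} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\x_t)\|^2\le\frac{2B\Delta}{\eta T}+C\Err_B.
\]
For $\eta=1/L$ and $B=\lceil\sqrt T\rceil$, the right side is at most $4L\Delta/\sqrt T+2C\Err_T$.
\end{theorem}

\begin{corollary}\label{cor}
If $B\ge\lceil7\log_2n\rceil^2$, then a server that does not know $m$ attains Theorem~\ref{thm:upper} with a larger absolute constant.
\end{corollary}
\begin{proof}
Both statements are proved in Appendix~\ref{app:upper}.
\end{proof}

The next theorem shows that the floor $\Err_T$ is optimal. It covers any output, including a uniformly random iterate.

\begin{theorem}\label{thm:lower}
Let a server output $\hat\x$ after $T\ge1$ anonymous rounds. There are a one-dimensional quadratic problem satisfying Assumption~\ref{as} and an attack such that
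\[
\E\|\nabla F(\hat\x)\|^2\ge c_0\min\{L\Delta,\Err_T\}
\]
in each of the following settings:

(i) IID data;

(ii) non-IID data with $m\ge2$ and $\kappa\ge\sigma/10$.

\noindent For the remaining non-IID parameters, the bound holds with $\Gamma_T^{\iid}$ in place of $\Gamma_T^{\het}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
In settings (i) and (ii), the minimax error is therefore $\Theta(\Err_T)$ whenever $\Err_T\le L\Delta\le\sqrt T\Err_T$. As $T\to\infty$, we have $\Gamma_T^{\iid}\to1$ and
\[
\Gamma_T^{\het}\to\min_DD^2\beta^{-1/D}=\Theta(\log^2(1/\beta)).
\]
The last equality follows by taking $D=\lceil\log(1/\beta)\rceil$ and by using $e^v\ge v^2/2$ for $v\ge0$.
\end{remark}

\begin{remark}
Already $B=2$ gives $4L\Delta/T+O(\beta^2\kappa^2+\beta\sigma^2)$ for $\beta\le1/4$. Its heterogeneity term is smaller by a factor of order $\beta$ than that of \eqref{eq:old} with perfect filtering, $\delta=0$. For $\delta=0$, \eqref{eq:old} has no noise floor, but Theorem~\ref{thm:lower} shows that no filter can achieve this against all attacks.
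\end{remark}

\section{Conclusion and Future Work}

For anonymous stochastic gradients, the floor $\beta\sigma^2$ is optimal only while $\log T=O(m)$. Beyond that horizon the server can reach $\beta^2\sigma^2$ for IID data, and $\beta^2\kappa^2+\beta^2\sigma^2\log^2(1/\beta)$ for non-IID data. These results describe the limits of the protocol. The gain in the noise term provably needs very long training, our constants are large, and we report no experiments. For non-IID data with $m=1$ or $\kappa<\sigma/10$, our bounds differ by a factor polylogarithmic in $1/\beta$. Closing this gap and adapting to unknown $\sigma$ and $\kappa$ remain open.

\begin{thebibliography}{99}
\bibitem{xu} J. Xu, S.-L. Huang, L. Song, and T. Lan, ``Byzantine-robust federated learning through collaborative malicious gradient filtering,'' arXiv:2109.05872, 2021.
\bibitem{allouah} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, ``Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity,'' in \emph{AISTATS}, 2023.
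\bibitem{ruan} B. Ruan, X. Wang, and Y.-F. Liu, ``Byzantine-robust distributed SGD: A unified analysis and tight error bounds,'' arXiv:2604.10179, 2026.
\bibitem{history} S. P. Karimireddy, L. He, and M. Jaggi, ``Learning from history for Byzantine robust optimization,'' in \emph{ICML}, 2021.
\bibitem{bucketing} S. P. Karimireddy, L. He, and M. Jaggi, ``Byzantine-robust learning on heterogeneous datasets via bucketing,'' in \emph{ICLR}, 2022.
\bibitem{shi} Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, ``Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity,'' arXiv:2503.16337, 2025.
\bibitem{peng} J. Peng, W. Li, S. Vlaski, and Q. Ling, ``Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data,'' arXiv:2404.13647, 2024.
\bibitem{safeguard} Z. Allen-Zhu, F. Ebrahimian, J. Li, and D. Alistarh, ``Byzantine-resilient non-convex stochastic gradient descent,'' in \emph{ICLR}, 2021.
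\bibitem{online} D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu, ``Online robust mean estimation,'' arXiv:2310.15932, 2023.
\bibitem{chenwang} W.-N. Chen and I-H. Wang, ``Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity,'' arXiv:1805.03554, 2018.
\bibitem{qiao} M. Qiao and G. Valiant, ``Learning discrete distributions from untrusted batches,'' arXiv:1711.08113, 2017.
\bibitem{hsu} D. Hsu and S. Sabato, ``Loss minimization and parameter estimation with heavy tails,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{plan} Y. Plan and R. Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{catoni} O. Catoni and I. Giulini, ``Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression,'' preprint, 2017.
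\bibitem{betting} I. Waudby-Smith and A. Ramdas, ``Estimating means of bounded random variables by betting,'' \emph{J. R. Stat. Soc. B}, vol.~86, 2024.
\bibitem{chatterjee} S. Chatterjee and P. Diaconis, ``The sample size required in importance sampling,'' \emph{Ann. Appl. Probab.}, vol.~28, 2018.
\bibitem{wuyang} Y. Wu and P. Yang, ``Chebyshev polynomials, moment matching, and optimal estimation of the unseen,'' \emph{Ann. Statist.}, vol.~47, 2019.
\bibitem{darroch} J. N. Darroch, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Math. Statist.}, vol.~35, pp.~1317--1321, 1964.
\bibitem{pitman} J. Pitman, ``Probabilistic bounds on the coefficients of polynomials with only real zeros,'' \emph{J. Combin. Theory Ser. A}, vol.~77, pp.~279--303, 1997.
\bibitem{jain} A. Jain, A. Orlitsky, and V. Ravindrakumar, ``Robust estimation algorithms don't need to know the corruption level,'' preprint, 2022.
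\bibitem{baruch} G. Baruch, M. Baruch, and Y. Goldberg, ``A little is enough: Circumventing defenses for distributed learning,'' in \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

(a) Let $X'$ and $Y'$ have the laws of $X$ and $Y$ conditioned on being at most $h$. The likelihood ratio $\PP(X'+m=v)/\PP(Y'=v)$ is zero for $v<m$ and infinite for $v>h$, wherever it is defined. For $m<v\le h$, passing from $v-1$ to $v$ multiplies it by $r_v^Y/r_{v-m}^X\ge1$. The ratio is thus nondecreasing, so $X'+m$ stochastically dominates $Y'$. Symmetrically, $Y'+m$ dominates $X'$.

The quantile coupling realizes both dominations, so it has $|X'-Y'|\le m$ almost surely. Extend it so that $X=X'$ except with probability $\PP(X>h)$, and likewise for $Y$. A union bound proves (a).

(b) The law proportional to $z^v\PP(X=v)$ is again that of a sum of independent Bernoulli variables. Its mean is $\nu_X(z)$, which is strictly increasing in $z$. Such a law is log-concave, and Darroch's theorem \cite{darroch} states that each of its modes is the floor or the ceiling of its mean. At $z=r_i^X$, the values $i-1$ and $i$ have equal mass, so both are modes. Hence
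\[
i-1\le\nu_X(r_i^X)\le i,
\]
and the same holds for $Y$. For $1\le i\le h-m$, the hypothesis applies at $z=r_i^X$ and gives
\[
\nu_Y(r_i^X)\le i+m-1\le\nu_Y(r_{i+m}^Y).
\]
Therefore $r_i^X\le r_{i+m}^Y$. The other inequality is symmetric.

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Write $\phi=\phi_{j,\uu}$, $p_i=\E\phi(g^{(i)})$, $\lambda=\sum_{i\in\G}p_i$, and
\[
f(w)=\sum_{i\in\G}\log(1+wp_i).
\]

\emph{Estimating $f$.} Fix $w\in[0,W]$. The variables
\[
Z_t=e^{-f(w)}\prod_{i\in\G}\big(1+w\phi(g_t^{(i)})\big)
\]
are independent and identically distributed, with mean one. Since $f\ge0$, we have $\log_+Z_t\le\sum_i\log(1+w\phi(g_t^{(i)}))$. Independence across clients and convexity of $v\mapsto(1+wv)\log(1+wv)$ on $[0,1]$ give
\begin{align*}
H:=\E[Z_t\log_+Z_t]&\le\sum_{i\in\G}p_i(1+w)\log(1+w)\\
&\le2k(3/4)^j\log(2\cdot3^jD^2)\\
&\le4k\log(eD).
\end{align*}
Here we used $1+w\le2W$, $NqD^2\le k$, and $(3/4)^j\log(2\cdot3^j)\le2$.

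Split $Z_t$ according to whether $Z_t\le\sqrt M$. The lower part has second moment at most $\sqrt M$, and the upper part has mean at most $2H/\log M$. The average $\bar Z$ over one group therefore satisfies
\[
\E|\bar Z-1|\le M^{-1/4}+4H/\log M\le1/8.
\]
Call the group good if $|\bar Z-1|\le1/2$. This has probability at least $3/4$ and depends only on the benign samples of that group.

The Byzantine messages multiply each product by a number in $[1,(1+w)^m]$. Thus, if most groups are good,
\begin{equation}\label{eq:f}
|\hat f(w)-f(w)|\le1+m\log(1+w).
\end{equation}
By Hoeffding's inequality, this fails with probability at most $e^{-J/8}$. We use at most $3D$ values of $w$, so \eqref{eq:f} holds at all of them except with probability $k^{-2}$. The truncated estimate always has error at most $Nq4^{-j}\le k4^{-j}$. The failure event therefore contributes at most $4^{-j}$ to the $L^2$ error. It remains to show that \eqref{eq:f} implies an error of at most $24m(j+1)3^{-j}$.

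\emph{IID data.} Here $W=3^j$ and $f(W)=N\log(1+W\lambda/N)$. As a function of $\lambda\in[0,Nq4^{-j}]$, this has derivative at least $W/2$, and \eqref{eq:iid} is its inverse. After truncation the error is at most $2(1+m\log(1+3^j))3^{-j}$, which suffices.

\emph{Non-IID data.} The product formula for the Lagrange basis shows that $a_l$ has sign $(-1)^{l+1}$. The polynomial $\Ch_{2D}(1-2y)$ equals $(-1)^l$ at $y_l$ and has derivative $-8D^2$ at zero. Hence $\sum_l|a_l|=8D^2$.

Let $\Pi$ be the Taylor polynomial of $f$ at zero of degree $D$. Since $p_iW\le\theta\le\beta^{1/D}$, we have $|f-\Pi|\le N\theta^{D+1}\le m$ on $[0,W]$. The polynomial $\Phi(y)\Pi(Wy)$ has degree less than $2D$ and derivative $W\lambda$ at zero. Therefore
\[
\lambda=\frac1W\sum_la_l\Phi(y_l)\Pi(Wy_l).
\]
For $w=Wy_l$ we have $\Phi(y_l)\le\min\{1,3^j/w\}$. By concavity, $\Phi(y_l)\log(1+w)\le\log(1+3^j)$. The error of \eqref{eq:het} is thus at most
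\[
\frac{8D^2}{W}\,m\big(2+\log(1+3^j)\big)\le24m(j+1)3^{-j}.
\]
Truncation cannot increase it.

\subsection{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

Write $\mu=\nabla F(\x)$, $\mu_i=\nabla F_i(\x)$, and $\bar\mu=\frac1N\sum_{i\in\G}\mu_i$. The deviations $\mu_i-\mu$ sum to zero over all $n$ clients. As in \cite[Lemma~1]{xu}, this gives
\begin{equation}\label{eq:mubar}
\|\bar\mu-\mu\|\le m\kappa/N\le2\beta\kappa.
\end{equation}

\emph{The center.} Suppose that more than half of a multiset lies within distance $r$ of $\mu$. Each of those points has a majority within distance $2r$, and hence so does the majority center. Two majorities intersect, so the majority center is within distance $3r$ of $\mu$.

Pool any number $k$ of rounds. Let $\rho$ be the $(\lfloor kn/2\rfloor+1)$-th smallest of the $kN$ benign noise norms $\|g_t^{(i)}-\mu_i\|$. Let $V_1$ and $V_2$ be the averages of these norms and of their squares. At least $kn(1/2-\beta)$ of the norms are at least $\rho$. Consequently,
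\begin{equation}\label{eq:center}
\|\cc-\mu\|\le3(\kappa+\rho),\qquad \rho^a\le\frac{2V_a}{1-2\beta}\quad(a=1,2).
\end{equation}
Taking $a=2$ gives $\E\|\cc-\mu\|^2\le18\kappa^2+36\sigma^2/(1-2\beta)$. This proves the lemma for $\beta>1/4$. From now on, assume $\beta\le1/4$.

\emph{The parameters.} A short block uses two rounds. In a long block $n\theta\ge1$, so $k\le2n\theta$, and the number of rounds used is
\[
2k+JM\le(eD)^{300k}\le B.
\]
In both cases,
\begin{equation}\label{eq:par}
q\le k\beta,\qquad\frac\sigma{\sqrt{kN}}\le\beta R,\qquad\frac1q\le1200\,\Gamma_B.
\end{equation}
For a long block, the first two inequalities follow from $k\ge nq$, $\beta\ge1/n$ and $R\ge2\sigma/\sqrt q$. The third follows from the definition of $\theta$ and $\log B\ge m$. For a short block, the first two follow from $k=1$ and $q=\beta$. Moreover, $\log B<600m\log(eD)$, so $\Gamma_B\ge1/(601\beta)$.

Since $R^2=O(\kappa^2+\sigma^2/q)$, it now suffices to prove that $\|\hat g-\mu\|_{L^2}=O(\beta R)$.

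\emph{An inaccurate center.} Let $\zeta=(V_1-\E V_1)_+$. Independence gives $\E\zeta^2\le\sigma^2/(kN)$, and \eqref{eq:center} gives $\|\cc-\mu\|\le12s+12\zeta$. If $\zeta>s$, the final clipping ensures $\|\hat g-\mu\|\le48\zeta$. By \eqref{eq:par}, this event contributes $O(\beta R)$.

Now condition on an outcome of Step 1 with $\zeta\le s$. Then $\|\cc-\mu\|\le24s$, so the final clipping cannot increase the error. By \eqref{eq:mubar}, it suffices to compare $b+\hat\tau$ with $\bar\mu-\cc$.

\emph{Decomposition by scale.} Since $\|\mu_i-\cc\|\le25s\le R/2$, Chebyshev's inequality gives
\[
\PP(\|g^{(i)}-\cc\|>2^jR)\le\frac{4\sigma^2}{4^jR^2}\le q4^{-j}.
\]
Thus the hypothesis of Lemma~\ref{lem:count} holds for all $j$ and $\uu$. Put $h_j=\clip_{2^{j+1}R}-\clip_{2^jR}$ and
\begin{align*}
b^*&=\frac1N\sum_{i\in\G}\E\clip_R(g^{(i)}-\cc),\\
\tau_j&=\frac1N\sum_{i\in\G}\E h_j(g^{(i)}-\cc).
\end{align*}
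Then $\bar\mu-\cc=b^*+\sum_{j\ge0}\tau_j$ and $\|\tau_j\|\le2^{-j}qR$.

Clipping is $1$-Lipschitz, so it does not increase the variance of a benign message. Each clipped Byzantine message has norm at most $R$. Hence
\[
\|b-b^*\|_{L^2}\le\frac{mR}N+\frac\sigma{\sqrt{kN}}\le3\beta R.
\]
In a short block, $\sum_j\|\tau_j\|\le2\beta R$, which finishes the proof. In a long block, the omitted scales contribute $\sum_{j\ge k}\|\tau_j\|\le2^{1-k}k\beta R\le\beta R$.

\emph{Recovery from signs.} For standard Gaussian $\uu$ and $y\ne0$,
\[
\E_\uu\big[\uu\,\mathbf 1\{\langle\uu,y\rangle>0\}\big]=\frac y{\sqrt{2\pi}\,\|y\|}.
\]
It follows that $h_j(g-\cc)=\sqrt{2\pi}\,2^jR\,\E_\uu[\uu\,\phi_{j,\uu}(g)]$, and so
\[
\tau_j=\frac{\sqrt{2\pi}\,2^jR}N\,\E_\uu[\uu\,\lambda_j(\uu)].
\]
Every square-integrable scalar function $\psi$ satisfies $\|\E_\uu[\uu\psi(\uu)]\|^2\le\E_\uu\psi(\uu)^2$. To see this, take the inner product with a unit vector and apply the Cauchy--Schwarz inequality.

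Let $\bar\tau$ be the expectation of $\hat\tau$ given all the messages. Apply the last inequality to $\psi=\hat\lambda_j-\lambda_j$. Fubini's theorem and Lemma~\ref{lem:count} yield
\begin{align*}
\Big\|\bar\tau-\sum_{j<k}\tau_j\Big\|_{L^2}&\le\frac{25\sqrt{2\pi}\,mR}N\sum_{j\ge0}(j+1)(2/3)^j\\
&=O(\beta R).
\end{align*}
Finally, truncation gives $0\le\frac RN\sum_j2^j\hat\lambda_j(\uu)\le2qR$. The directions are independent of the messages, so \eqref{eq:par} gives
\[
\E\|\hat\tau-\bar\tau\|^2\le\frac{2\pi d\,(2qR)^2}{dk^2}\le8\pi\beta^2R^2.
\]
Adding the contributions proves the lemma.

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}\label{app:upper}

For $\eta\le1/L$, smoothness gives
\[
F(\x-\eta\hat g)\le F(\x)-\frac\eta2\|\nabla F(\x)\|^2+\frac\eta2\|\hat g-\nabla F(\x)\|^2.
\]
Take expectations, apply Lemma~\ref{lem:grad}, and sum over $\lceil T/B\rceil$ blocks. For the purpose of this sum, complete the last block with any attack. Each model is used in at most $B$ rounds, so
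\[
\sum_{t<T}\E\|\nabla F(\x_t)\|^2\le B\Big(\frac{2\Delta}\eta+\Big\lceil\frac TB\Big\rceil C\Err_B\Big).
\]
The theorem follows from $B\lceil T/B\rceil\le2T$ and $\Gamma_{\lceil\sqrt T\rceil}\le2\Gamma_T$.

For the corollary, it suffices to obtain Lemma~\ref{lem:grad} without knowing $m$. Split a block into $K=\lceil7\log_2n\rceil$ parts of length $B'=\lfloor B/K\rfloor\ge B^{1/4}$. For each candidate $1\le m'\le\bar m:=\lceil n/2\rceil-1$, run Algorithm~\ref{alg2} with parameter $m'$ on every part. Let $v_{m'}$ be the majority center of the $K$ outputs, and let $\epsilon_{m'}^2$ be the bound of Lemma~\ref{lem:grad} for $m'$ and $B'$.

That bound is valid whenever $m'\ge m$, because the extra benign clients can be counted as Byzantine. For such $m'$ and $a\ge2$, Markov's inequality applied conditionally in each part, followed by a union bound over sets of parts, gives
\[
\PP(\|v_{m'}-\mu\|>3a\epsilon_{m'})\le(2/a)^K.
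\]

Take the least $\hat m$ for which the closed balls of radius $12\epsilon_{m'}$ about $v_{m'}$, for $\hat m\le m'\le\bar m$, have a common point. Return such a point. Except with probability $n2^{-K}\le n^{-6}$, all balls with $m'\ge m$ contain $\mu$. In that case $\hat m\le m$, and the error is at most $24\epsilon_m$.

The output always lies in the ball for $\bar m$, so its error has fourth moment $O(\epsilon_{\bar m}^4)$. For every candidate, $\Err_{B'}$ lies between $(\sigma^2+\kappa^2)/n^2$ and $n(\sigma^2+\kappa^2)$, so $\epsilon_{\bar m}^2\le n^3\epsilon_m^2$. By the Cauchy--Schwarz inequality, the failure event contributes $O(\epsilon_m^2)$ to the mean squared error. Since $\Gamma_{B'}\le4\Gamma_B$, the corollary follows.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Reduction to counts.} By translation, take $x_0=0$. Let $X$ and $Y$ be sums of $N$ independent Bernoulli variables that admit a coupling satisfying \eqref{eq:hide}. Define two problems by assigning the parameters of $X$, or those of $Y$, to the benign clients. In each problem, give the data of the Byzantine clients the average benign parameter. For a scale $a>0$ and $\xi\in\{0,1\}$, use the loss
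\[
F(x;\xi)=\frac L2x^2+a\Big(\xi-\frac{\E X+\E Y}{2N}\Big)x.
\]
The two global gradients are $Lx\pm\epsilon$, where
\[
\epsilon=a\,|\E X-\E Y|/(2N),
\]
and both initial gaps equal $\epsilon^2/(2L)$.

Under the padding attack, the two runs can be coupled to have the same output with probability at least $1/2$. Since $(Lx+\epsilon)^2+(Lx-\epsilon)^2\ge2\epsilon^2$, one problem has error at least $\epsilon^2/2$. If the initial gap exceeds $\Delta$, decrease $a$ until it equals $\Delta$. We obtain the lower bound $\min\{L\Delta,\epsilon^2/2\}$. It suffices to realize each term of $\Err_T$ separately.

\vspace{1ex}
\emph{1) The heterogeneity term.} Let every benign gradient equal $Lx$. Let the true gradients of the Byzantine clients be $Lx+\kappa$ in one problem and $Lx-\kappa$ in the other, and let these clients send $Lx$. The heterogeneity is at most $\kappa$, and the two runs are identical. The same argument applies with $\epsilon=\beta\kappa$.

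\vspace{1ex}
\emph{2) The IID noise term.} Let $X\sim\mathrm{Bin}(N,p)$ and $Y\sim\mathrm{Bin}(N,p')$ with $p<p'$. Then $r_i^X=\frac i{N+1-i}\cdot\frac{1-p}p$. Proposition~\ref{prop}(a) therefore applies if, for $1\le i\le h-m$,
\begin{equation}\label{eq:odds}
\frac{p'(1-p)}{p(1-p')}\le\Big(1+\frac mi\Big)\Big(1+\frac m{N+1-m-i}\Big).
\end{equation}

For $\beta\le1/4$, take
\begin{gather*}
h=\min\{N,\ m+\lceil\log4T\rceil\},\\
p=\frac h{12N},\qquad p'=p+\frac m{24N}\le\frac h{8N}.
\end{gather*}
The left side of \eqref{eq:odds} equals $1+\frac{p'-p}{p(1-p')}\le1+m/h$, so \eqref{eq:odds} holds. If $h=N$, neither count can exceed $h$. Otherwise the Chernoff bound shows that each exceeds $h$ with probability at most $(e/8)^h\le e^{-h}\le1/(4T)$. Thus \eqref{eq:hide} holds. The choice $a^2=\sigma^2/p'$ respects the variance bound and gives
\[
\epsilon^2\ge\frac{\sigma^2m^2}{288Nh}=\Omega(\beta^2\sigma^2\Gamma_T^{\iid}).
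\]

For $\beta>1/4$, take $h=N$, $u=m/(N+1)$, $p=(1-u)/2$ and $p'=(1+u)/2$. By convexity of $i\mapsto\log(1+m/i)$, the right side of \eqref{eq:odds} is at least $(1+\frac{2m}{N+1-m})^2$, which equals the left side. With $a^2=4\sigma^2/(1-u^2)$ the variance is $\sigma^2$, and
\[
\epsilon^2=\frac{m^2\sigma^2}{(n+1)(n+1-2m)}\ge\frac{\beta^2\sigma^2}{4(1-2\beta)}.
\]
In this range $\Gamma_T^{\het}\le8$. Only setting (ii) with $\beta\le1/4$ remains.

\vspace{1ex}
\emph{3) A non-IID construction.} Let $m\ge2$ and $\kappa\ge\sigma/10$. In this part $D$, $\theta$ and $q$ are new parameters. Suppose that an integer $D\ge14$ and a number $\theta\in(0,1]$ satisfy
\begin{equation}\label{eq:cond}
\begin{gathered}
\beta\le(\theta/120)^D,\quad\text{and}\\
\theta=1\ \text{ or }\ N\theta\log D\ge\log4T.
\end{gathered}
\end{equation}
We construct two problems with $\epsilon^2=\Omega(\beta^2\sigma^2D^2/\theta)$.

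Put
\[
q=\theta\sin^2\frac\pi{2D},\qquad A=\Big\lfloor\frac ND\Big\rfloor,\qquad\gamma=\frac m{6A}.
\]
We have $N\ge1/(2\beta)\ge D$. Hence $A\ge n/(4D)$ and $\gamma\le D\beta\le(\theta/60)^D$. With $\Phi$ as in \eqref{eq:fejer}, define two polynomials of degree $D$:
\[
Q(t)=\frac{\Ch_D(2+t)}{\Ch_D(2)},\qquad\tilde Q(t)=Q(t)+\gamma\Phi(t/\theta).
\]

\emph{Both polynomials have only real roots.} Recall that $\Ch_D(v)\le(2v)^D$ for $v\ge1$. At $D+1$ points of $[-3,-1]$, the polynomial $Q$ alternates in sign and has absolute value at least $4^{-D}$. On this interval,
\[
\gamma|\Phi(t/\theta)|\le\gamma\,\Ch_D(7/\theta)\le(14/60)^D<4^{-D}.
\]
Thus $\tilde Q$ alternates at the same points, and both polynomials have $D$ roots in $(-3,-1)$. Each is a positive multiple of a product $\prod_{l=1}^D(1+\alpha_lt)$ with all $\alpha_l\in(0,1)$.

Substitute $t=t(z)=qz/(1-q+qz)$. Then
\[
(1-q+qz)(1+\alpha t)=1-q+q(1+\alpha)z
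\]
is proportional to the generating function of a Bernoulli variable with parameter $q(1+\alpha)/(1+q\alpha)\in[q,2q]$. Use each root for $A$ clients, and give the other $N-AD$ benign clients the parameter $q$. This defines counts with
\begin{align*}
\E z^X&\propto(1-q+qz)^NQ(t)^A,\\
\E z^Y&\propto(1-q+qz)^N\tilde Q(t)^A.
\end{align*}

\emph{The counts can be coupled.} Let $U(t)=\Phi(t/\theta)/Q(t)$. Since $z\,dt/dz=t(1-t)$, logarithmic differentiation shows that both tilted means are at least $Nt$, and that
\begin{equation}\label{eq:diff}
\nu_Y(z)-\nu_X(z)=\frac m6\cdot\frac{(1-t)\,tU'(t)}{1+\gamma U(t)}.
\end{equation}
Take $h=\lfloor N\theta\rfloor$. If either tilted mean is at most $h$, then $t\le\theta$. For such $t$ we have $0\le U\le1$, and we may write $y=t/\theta=\sin^2\varphi$. By \eqref{eq:fejer},
\begin{equation}\label{eq:der}
(y\Phi(y))'=\frac{\sin2D\varphi}{D\sin2\varphi}\in[-1,1].
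\end{equation}
Hence $|y\Phi'(y)|\le2$. Also $Q\ge1$ and $0\le tQ'/Q\le t\sum_l\alpha_l\le Q$. Therefore
\begin{equation}\label{eq:U}
tU'(t)=\frac{y\Phi'(y)}{Q(t)}-\Phi(y)\frac{tQ'(t)}{Q(t)^2}\in[-3,3].
\end{equation}
By \eqref{eq:diff}, the tilted means differ by at most $m/2\le m-1$, so Proposition~\ref{prop}(b) applies.

If $\theta=1$, then $h=N$. Otherwise, both means are at most $2Nq$, and the Chernoff bound shows that each count exceeds $h$ with probability at most
\[
(2eq/\theta)^{N\theta}\le(14/D^2)^{N\theta}\le D^{-N\theta}\le\frac1{4T}.
\]
In both cases \eqref{eq:hide} holds.

\emph{The means are separated.} At $z=1$ we have $t=q$ and $\varphi=\pi/(2D)$, so the derivative in \eqref{eq:der} vanishes. Thus $y\Phi'(y)=-\Phi(y)\le-4/\pi^2$. Since $Q(q)\le e^{Dq}\le e^{\pi^2/56}$, \eqref{eq:U} gives $qU'(q)\le-1/3$. By \eqref{eq:diff},
\[
|\E X-\E Y|\ge m/72.
\]
Take $a=\sigma/\sqrt{2q}$. Every variance is at most $2qa^2=\sigma^2$, and the heterogeneity is at most $aq=\sigma\sqrt{q/2}\le\sigma/10$. Finally,
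\[
\epsilon\ge\frac{\beta\sigma}{144\sqrt{2q}}=\Omega\big(\beta\sigma D/\sqrt\theta\big),
\]
as required.

\vspace{1ex}
\emph{4) Choosing $D$ and $\theta$.} Let $v=(m+\log T)/n$. For integers $i\ge1$, put $\vartheta_i=\min\{1/2,\ v/\log(ei)\}$. Let $D_*$ be the least $i$ with $\vartheta_i^{\,i}\le\beta$. By \eqref{eq:gamma},
\[
\Gamma_T^{\het}\le2D_*^2/\vartheta_{D_*}.
\]
If $D_*\le200$, this is $O(\Gamma_T^{\iid})$, and part 2) suffices. Otherwise put
\[
E=D_*-1,\quad D=\lfloor E/8\rfloor\ge25,\quad\theta=\min\{1,16\vartheta_E\}.
\]
Since $\vartheta_E\le1/2$, we have $\theta/120\ge\vartheta_E^8$. The minimality of $D_*$ then gives $(\theta/120)^D\ge\vartheta_E^E>\beta$.

If $\theta<1$, then $\theta=16v/\log(eE)$. Since $eE\le D^2$, it follows that $N\theta\log D\ge4nv\ge\log4T$. Thus \eqref{eq:cond} holds.

Finally, $D\ge D_*/9$ and $\theta\le32\vartheta_{D_*}$, so $D^2/\theta=\Omega(\Gamma_T^{\het})$. Part 3) now gives $\epsilon^2=\Omega(\beta^2\sigma^2\Gamma_T^{\het})$, which proves the theorem.

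\end{document}
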